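# A closed-form asymptotic law for the capacitated lot sizing problem with minimum order quantities and random demands

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much inventory optimal planning can save in the single-item lot sizing problem with minimum order quantity $L$ and capacity $U\ge L+1$. Demands are independent, identically distributed and bounded, with mean $\mu$ and variance $\sigma^2>0$, and they are known $H$ periods in advance. Always producing the minimum lot gives an average inventory of $L/2+O(1)$. We prove that, as $n=\min\{L,H/L\}$ tends to infinity, the optimal long-run average inventory is

$$\frac L2-(1+o(1))\,\frac{A^2}{1+\sqrt{1+4A^2/(U-L)}},\qquad A=\gamma\,\frac{\sigma}{\sqrt\mu}\,(\ln n)^{3/4},$$

where $\gamma$ is a universal constant. The estimate is uniform in $U$ and $H$, and either may be infinite. For large $L$, spare capacity of order $(\ln L)^{3/2}$ therefore yields a constant share of the best possible saving, while obtaining the full saving takes a forecast of $L^{2-o(1)}$ periods.

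**Keywords:** production planning; capacitated lot sizing problem; minimum order quantities; value of forecasts; probabilistic analysis; Gaussian processes

## 1 Introduction

This paper concerns the value of planning in the single-item capacitated lot sizing problem with minimum order quantity (MOQ). Every lot must contain between $L$ and $U$ units, shortages are forbidden, and the total inventory is minimized. A planner who ignores the future can release a minimum lot whenever the stock runs out, and then holds about $L/2$ units on average. A planner who knows the coming demands can enlarge some lots, so that later cycles reach their lowest stock while demand is weak. We ask how much this saves, how much spare capacity it requires, and how far ahead the demands must be known.

Research on the deterministic problem has concentrated on algorithms. Okhrin and Richter (2010) describe the optimal plan between two periods without stock as a triple solution, in which minimum lots are followed by at most one intermediate lot and then by maximum lots. They derive an $O(T^3)$ algorithm and test it on randomly generated demands. Polynomial algorithms for more general costs are given by Hellion et al. (2012), Koca et al. (2014) and Papadopoulos (2026). These methods compute the optimal value of an instance, but do not describe its dependence on the parameters.

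Without forecasts, optimal MOQ policies are characterized in part by Zhao and Katehakis (2006), and Zhou et al. (2007) propose a simpler rule. For the model with set-up costs, Lee and Denardo (1986) bound the error caused by a finite horizon, and Axsäter (1988) derives the best sequential rule for independent demands. We know of no earlier result that gives even the order of the saving from a forecast under an MOQ.

Our answer comes from a connection with optimal curves in a random potential. The exponent $3/4$ first appeared in the matching theorems of Shor (1986) and Leighton and Shor (1989). Otto et al. (2025) proved that a limiting constant exists for curves with a quadratic constraint on their slopes, and we use their theorem. Cheng et al. (2026a, 2026b) carried this analysis over to a random isoperimetric problem and, by strong Gaussian approximation, to minimax matching. We borrow from this literature the decomposition of a curve by scales and the construction of a good curve from coarse to fine scales (see also Ding and Wirth, 2023). Our problem differs in that every single slope has hard bounds, the potential comes from a renewal process, and the planner sees only part of it.

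Our main result is one formula for the optimal saving in terms of the MOQ, the capacity, the forecast length and two moments of the demand. It holds asymptotically for bounded i.i.d. demands, large lots and forecasts that cover many lots. Section 2 states the model and the theorem. Section 3 represents plans on the axis of cumulative quantity, and Section 4 solves the resulting Gaussian problem. Section 5 returns to the actual demands and describes a near-optimal policy. Section 6 draws the consequences, including the shares of minimum and maximum lots, and Section 7 concludes. The proofs are collected in the Appendix.

## 2 Problem Formulation and Main Result

Let the demands $d_1,d_2,\dots$ be independent and identically distributed in $[0,d_{\max}]$, with mean $\mu$ and variance $\sigma^2>0$. This distribution is fixed throughout. Let $L\ge d_{\max}$, $U\in[L+1,\infty]$ and $H\in\{0,1,\dots,\infty\}$. With production quantities $X_t$ and inventories $I_t$, the problem is

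$$
\begin{aligned}
&C_T=\inf\ \mathbb E\sum_{t=1}^T I_t,\\
&I_t=I_{t-1}+X_t-d_t\ge0,\qquad I_0=0,\\
&X_t\in\{0\}\cup[L,U],\\
&X_t\text{ is a function of }d_1,\dots,d_{t+H}.
\end{aligned}\tag{1}
$$

A feasible solution is called a *policy*. The condition $U\ge L+1$ is a normalization, since any fixed positive amount of spare capacity can serve as the unit.

For $H=\infty$, $C_T$ is the expected optimal value of the problem of Okhrin and Richter without the terminal condition $I_T=0$. That condition does not affect long-run averages. Every quantity of at least $L(L+1)$ is a sum of equal lots from $[L,L+1]$, so once the total demand is that large, it suffices to re-plan the last $O(L^2)$ units.

Let $W_1,W_2,\dots$ be independent two-sided standard Brownian motions, and put

$$g(R)=\mathbb E\max\Big\{\frac1R\sum_{j=1}^R W_j(h_j)\ :\ h_0=h_R=0,\ \ \frac1R\sum_{j=1}^R(h_j-h_{j-1})^2\le1\Big\}.$$

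Otto et al. (2025, Theorem 2) prove that, as $R$ runs through the powers of two, the limit

$$\gamma=\lim_{R\to\infty}\frac{2^{1/4}g(R)}{(\ln R)^{3/4}}\tag{2}$$

exists and is positive and finite. Their constraint has 2 in place of 1, which by Brownian scaling accounts for the factor $2^{1/4}$. We define

$$\Delta=U-L,\quad n=\min\{L,H/L\},\quad A=\gamma\frac{\sigma}{\sqrt\mu}(\ln n)^{3/4},\quad \Gamma=\frac{A^2}{1+\sqrt{1+4A^2/\Delta}}.\tag{3}$$

**Theorem 1 (optimal average inventory).** *For every $\varepsilon>0$ there is a number $n_0$, depending only on $\varepsilon$ and the demand distribution, with the following property. If $n\ge n_0$ and $1\le\Delta\le\infty$, then*

$$\frac L2-(1+\varepsilon)\Gamma\ \le\ \liminf_{T\to\infty}\frac{C_T}{T}\ \le\ \limsup_{T\to\infty}\frac{C_T}{T}\ \le\ \frac L2-(1-\varepsilon)\Gamma .$$

The formula expresses a trade-off. Let

$$f(v)=\sqrt{v(1-v/\Delta)},\qquad 0\le v\le\Delta .$$

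If the lots exceed $L$ by $v$ units on average, the cycle stock rises by $v/2$. We shall see that the freedom to distribute this excess among the lots is worth $Af(v)$. The function $Af(v)-v/2$ has the maximum $\Gamma$, attained at

$$v^*=\frac\Delta2\Big(1-\frac1{\sqrt{1+4A^2/\Delta}}\Big),\tag{4}$$

with $v^*=A^2$ for $\Delta=\infty$. Put $u=\min\{\Delta,A^2\}$. From (3) and (4) we obtain, for $0\le v\le\Delta$,

$$v^*\le u\le A\sqrt u\le4\Gamma,\qquad \frac{A(u+v)}{\sqrt u}\le8\Gamma+v,\qquad Af(v)-\frac v4\le2\Gamma.\tag{5}$$

The last inequality holds because doubling $A$ at most quadruples $\Gamma$.

From now on $\varepsilon$ is small, and $n$ is large in terms of $\varepsilon$ and the demand distribution. In particular $u\ge1$ and $\Gamma\ge A/4$. Constants $C$ depend at most on the demand distribution, and constants $C_\varepsilon$ may also depend on $\varepsilon$.

## 3 Plans on the Quantity Axis

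Let $D_t=d_1+\dots+d_t$. We describe the demands by

$$\nu(z)=\#\{t\ge1:D_t\le z\},\qquad M(z)=\nu(z)-z/\mu,\qquad \tau(z)=\nu(z)+1 .$$

Thus $\tau(z)$ is the first period in which the cumulative demand exceeds $z$.

A *plan* is an increasing sequence $y=(y_0,y_1,\dots)$ of cumulative production levels. Its lots are $x_j=y_j-y_{j-1}$, and $x_j-L$ is the *excess* of lot $j$. Put

$$r_y(z)=\min\{y_j:y_j\ge z\}-z .$$

If $y_0=0$ and each lot is produced when it is first needed, then $I_t=r_y(D_t)$. Because $L\ge d_{\max}$, no period needs two lots.

We round quantities up to a grid of width $B$, where $\max\{2,d_{\max}\}\le B\le L$, and write $\bar z=B\lceil z/B\rceil$. Let $\bar y$ be the plan with all points rounded, and $y+B$ the plan with all points shifted by $B$. Rounding preserves order, so

$$r_y(z)\ge r_{\bar y}(\bar z)-B,\qquad r_{y+B}(z)\le r_{\bar y}(\bar z)+2B.\tag{6}$$

The number of periods with $\bar D_t=iB$ is $\nu_i=\nu(iB)-\nu((i-1)B)$. The first lemma approximates these numbers by Gaussian variables while respecting the order in which information arrives.

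**Lemma 1 (demand counts).**

*a) For $a\ge0$ and $\Lambda\ge1$ we have $\mathbb E\sup_{0\le z\le\Lambda}|M(a+z)-M(a)|^2\le C\Lambda$.*

*b) On an enlarged probability space there is a filtration $(\mathcal F_i)$, with $\mathcal F_i$ containing the demands up to period $\tau(iB)$, and there are adapted variables such that*

$$\nu_i=\frac B\mu+\zeta_i+\frac{o_i-o_{i-1}}\mu,\qquad 0<o_i\le d_{\max},\qquad \zeta_i=G_i+e_i.\tag{7}$$

*Here $G_i$ is centred normal with variance $\sigma^2B/\mu^3$ and is independent of $\mathcal F_{i-1}$. The error $e_i$ has conditional mean zero and, with $\beta=C\ln B$,*

$$\mathbb E[\exp(\lambda e_i)\mid\mathcal F_{i-1}]\le\exp(\lambda^2\beta^2)\qquad\text{for }|\lambda|\le1/\beta .$$

Consider a plan with lots in $[L,2L]$, and write $r_i=r_{\bar y}(iB)$. This sequence lies in $[0,3L]$ and falls by at most $B$ in each step. Its total variation on an interval $\mathcal J$ of indices is therefore $O(B|\mathcal J|+L)$. Summation by parts in (7) gives

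$$\sum_{i\in\mathcal J}r_i\nu_i=\frac B\mu\sum_{i\in\mathcal J}r_i+\sum_{i\in\mathcal J}r_i\zeta_i+O(B|\mathcal J|+L).\tag{8}$$

A lot of $\bar y$ of size $\tilde x$ contributes $\tilde x(\tilde x-B)/2$ to $B\sum r_i$.

If the plan is fixed in advance, $\sum r_i\zeta_i$ has mean zero. With a constant $B$, this shows that always producing $L$ gives an average inventory of $L/2+O(1)$. Any larger saving must come from making $\sum r_i\zeta_i$ negative. Lots much larger than $L$ are not needed for this.

**Lemma 2 (regular plans).** *Let $Z=B\lfloor\mu T/B\rfloor$. For every policy there is a random infinite plan $y$, with $y_0=0$ and all lots in $[L,\min\{U,(1+\varepsilon)L\}]$, that has the following properties.*

*a) As $T\to\infty$, uniformly over policies,*
$$\mathbb E\sum_{t\le T}I_t\ \ge\ \mathbb E\sum_{t:\,0<D_t\le Z}r_y(D_t)-C_\varepsilon T-o(T).$$

*b) If $H<\infty$, the first point of $y$ not below $z$ is determined by the demands up to period $\tau(z+(H+1)d_{\max}+C_\varepsilon L)$.*

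Moving a point $y_j$ changes $r_y$ by about $L$ on the stretch that the point passes over. The next lemma makes this precise. We write $\|\cdot\|_1$ for the sum of the absolute values of the coordinates.

**Lemma 3 (distance between plans).** *Let $y$ and $y'$ have $N$ lots each, all in $[L_-,L_+]$, and let $y_0=y_0'$. Then*

$$\int_{y_0}^{\min\{y_N,y'_N\}}(r_y-r_{y'})^2\,dz\ \le\ L_+(2L_+-L_-)\,\|y-y'\|_1 .$$

*If also $y_N=y_N'$ and $\max_j|y_j-y_j'|\le\delta\le L_-$, the integral is at least $(L_--\delta)^2\|y-y'\|_1$.*

## 4 Properties of the Gaussian Problem

A *path* of length $N$ is a sequence $\varphi=(\varphi_0,\dots,\varphi_N)$ with $\varphi_0=0$. It is *admissible* if all its increments lie in $[0,\Delta]$. An admissible path records the cumulative excess of the plan $y_j=y_0+jL+\varphi_j$. Lemma 3 suggests comparing the saving of this plan with

$$\mathcal W(\varphi)=\frac1N\sum_{j=1}^NW_j(\varphi_j),\qquad\text{for which}\qquad \mathbb E\big(\mathcal W(\varphi)-\mathcal W(\varphi')\big)^2=\frac{\|\varphi-\varphi'\|_1}{N^2}.$$

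For an admissible path we put

$$v(\varphi)=\frac{\varphi_N}N,\qquad m(\varphi)=\frac1N\sum_{j=1}^Nf(\varphi_j-\varphi_{j-1}),\qquad F(\varphi)=\big(f(v(\varphi))^4-m(\varphi)^4\big)^{1/4}.$$

Since $f$ is concave, $F(\varphi)$ is well defined, and $F(\varphi)\le f(v(\varphi))$.

Let $N=R^K$. For $k=0,\dots,K$, divide the lots into consecutive *blocks of level $k$*, each with $R^k$ lots. A block $b$ of level $k$ has weight $w_b=R^k/N$. Its *slope* $v_b$ is the average increment of $\varphi$ on $b$. If $k\ge1$, let $\xi_b\in\mathbb R^R$ list the slopes of the $R$ sub-blocks of $b$, each reduced by $v_b$. We use the norm $|\xi|=(R^{-1}\sum_i\xi_i^2)^{1/2}$ and put $s_b=|\xi_b|$.

Distributing the excess unevenly inside a block earns about $g(R)\sqrt{s_b}$. It also pushes the slopes of the sub-blocks towards $0$ and $\Delta$, where no freedom is left for the finer levels. The function $f$, which satisfies $f''=-1/(4f^3)$, measures the remaining freedom.

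**Lemma 4 (slope budget).** *Let $K\ge R$. With sums over all blocks of levels $1,\dots,K$, every admissible path satisfies*

$$\sum_bw_bs_b^{1/2}\le2^{1/4}K^{3/4}F(\varphi)+4R^{1/4}K^{1/2}f(v(\varphi)),\qquad \sum_bw_bs_b^{3/4}\le CK^{5/8}v(\varphi)^{3/4}.$$

The first inequality gives the leading constant and the second controls the errors.

**Lemma 5 (optimal paths).** *For every $\varepsilon>0$ there are a power of two $R$ and a number $K_0$ such that the following holds for $N=R^K$ with $K\ge K_0$, all $\Delta\in(0,\infty]$ and all $u>0$. The suprema run over admissible paths.*

*a)* $\displaystyle\ \mathbb E\sup_\varphi\Big\{\mathcal W(\varphi)-\gamma(\ln N)^{3/4}\Big(F(\varphi)+\varepsilon\,\frac{u+v(\varphi)}{\sqrt u}\Big)\Big\}\le0 .$

*b) For $0<v<\Delta$,* $\displaystyle\ \mathbb E\sup_{\varphi:\,v(\varphi)=v}\mathcal W(\varphi)\ge(1-\varepsilon)\,\gamma(\ln N)^{3/4}f(v).$

## 5 Sub-problems and the Policy

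Take $R$ from Lemma 5 and fix the grid width

$$B=(\ln n)^{2/3}.$$

Rounding then costs $O(B)=o(\Gamma)$ per period. We shall see that the grid is still coarse enough for the errors $e_i$ to be negligible.

Let $N$ be a power of $R$ with $n^{1-\varepsilon}\le N\le n^{1+\varepsilon}$. A *sub-problem* consists of a starting level $y_0$, a set $\Phi$ of admissible paths of length $N$ with increments at most $\varepsilon L$, and an interval $\mathcal J$ of positive indices. For each plan $y_j=y_0+jL+\varphi_j$ with $\varphi\in\Phi$, we require $\bar y_0<iB\le\bar y_N$ for all $i\in\mathcal J$. The level $y_0$ may be random, provided that it is $\mathcal F_{\min\mathcal J-1}$-measurable. We write $r_i(\varphi)=r_{\bar y}(iB)$ and define the *saving* of a path by

$$S(\varphi)=-\frac{\mu}{NL}\sum_{i\in\mathcal J}r_i(\varphi)\,\zeta_i .$$

**Lemma 6 (value of a sub-problem).**

*a) Every sub-problem satisfies*
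$$\mathbb E\sup_{\varphi\in\Phi}\big\{S(\varphi)-AF(\varphi)-C\varepsilon(\Gamma+v(\varphi))\big\}\le0 .$$

*b) Let $0<v<\Delta$ and $Nv\le\varepsilon L$. Let $\Phi$ consist of all admissible paths with $v(\varphi)=v$, and let $\mathcal J$ consist of all $i$ with $\bar y_0<iB\le\bar y_N$. Then*
$$\mathbb E\sup_{\varphi\in\Phi}S(\varphi)\ge Af(v)-C\varepsilon(\Gamma+v).$$

Part a) bounds the saving of every policy. Part b) leads to the following policy, which attains the upper bound of Theorem 1 with $C\varepsilon$ in place of $\varepsilon$.

**Step 1:** Let $N$ be the largest power of $R$ not exceeding $n^{1-\varepsilon/2}$. Put $\Lambda^*=N(L+v^*)$ and $k=0$.

**Step 2:** Wait until period $\tau(k\Lambda^*)$. Consider the sub-problem of Lemma 6 b) with $v=v^*$ and $y_0=k\Lambda^*-B$.

**Step 3:** If the known cumulative demand exceeds $(k+1)\Lambda^*$, choose $\varphi\in\Phi$ minimizing $\sum_{i\in\mathcal J}r_i(\varphi)\nu_i$. Otherwise choose the path with equal increments.

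**Step 4:** Produce the lots $L+\varphi_j-\varphi_{j-1}$ for $j=1,\dots,N$, each when it is first needed. Increase $k$ by one and return to Step 2.

## 6 Effect of Capacity and Forecast

Theorem 1 has two extreme regimes. As $n\to\infty$,

$$\Gamma\sim\frac{\gamma^2\sigma^2}{2\mu}(\ln n)^{3/2}\ \ \text{ if }\Delta\gg(\ln n)^{3/2},\qquad\quad \Gamma\sim\frac{\gamma\sigma}2\sqrt{\frac\Delta\mu}\,(\ln n)^{3/4}\ \ \text{ if }\Delta\ll(\ln n)^{3/2}.$$

Thus a single unit of spare capacity produces a saving that grows without bound. Spare capacity far above $(\ln n)^{3/2}$ is asymptotically as good as unlimited capacity. Table 1 shows the transition.

| $\Delta/A^2$ | 1/20 | 1/6 | 1/2 | 4/3 | 16/5 |
|---|---|---|---|---|---|
| Share of the uncapacitated saving | 1/5 | 1/3 | 1/2 | 2/3 | 4/5 |
| Share $v^*/\Delta$ of nearly maximum lots | 4/9 | 2/5 | 1/3 | 1/4 | 1/6 |

*Table 1: Limiting values computed from (3) and (4)*

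Forecasts pay off much more slowly. Let $H=\lceil L^\theta\rceil$ with $1<\theta\le2$ and $L\to\infty$. Compared with complete knowledge, the planner obtains the share $(\theta-1)^{3/2}$ of the saving if $U=\infty$, and the share $(\theta-1)^{3/4}$ if $\Delta$ is fixed. For every capacity the share lies asymptotically between these two values. Hence the full saving requires $L^{2-o(1)}$ periods of forecast, although a lot lasts only about $L/\mu$ periods.

The proof also shows how often the two outer lot sizes of the triple solution occur. Let $P_T(E)$ be the expected number of lots with $(X_t-L)/\Delta\in E$, divided by the expected number of all lots.

**Corollary of Theorem 1 (lot sizes).** *Let $n\to\infty$ with $1\le\Delta=O(A^2)$, and fix $0<\eta<1/2$. Consider policies of cost $C_T+o(T)$ that produce each lot when it is first needed. As $T\to\infty$, all limit points of $P_T([1-\eta,1])$ equal $v^*/\Delta+o(1)$, and all limit points of $P_T([0,\eta])$ equal $1-v^*/\Delta+o(1)$. Here $o(1)$ refers to $n\to\infty$.*

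## 7 Conclusions

For bounded i.i.d. demands, large minimum lots and long forecasts, we have found the leading term of the saving from optimal planning under an MOQ and a capacity $U\ge L+1$. The demand distribution enters only through $\sigma^2/\mu$. The saving is unbounded but at most of order $(\ln L)^{3/2}$, so the rule of always producing $L$ loses little in this setting.

The result is asymptotic. We give no explicit $n_0$ and no numerical value of $\gamma$, and the theorem does not cover minimum lots comparable to the demand of one period.

## Appendix

Besides (2), we use three known results.

**(T1) Comparison.** Let $V,V'$ be separable centred Gaussian processes on one index set, with $\mathbb E(V_s-V_t)^2\le\mathbb E(V'_s-V'_t)^2$ for all $s,t$. Then $\mathbb E\sup(V-p)\le\mathbb E\sup(V'-p)$ for every deterministic function $p$. This is the Sudakov–Fernique inequality (Adler and Taylor, 2007, Theorem 2.2.3). We say that $V'$ *dominates* $V$.

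**(T2) Concentration.** If $Z$ is the finite supremum of a centred Gaussian process with variances at most one, then $\mathbb E\exp(\lambda(Z-\mathbb EZ))\le\exp(\lambda^2/2)$ for all real $\lambda$ (Boucheron et al., 2013, Chapter 5).

**(T3) Strong approximation.** The process $M$ can be coupled with a standard Brownian motion $W$ so that, for $\Lambda\ge1$ and $x>0$,

$$\mathbb P\Big(\sup_{0\le z\le\Lambda}|M(z)-\sigma\mu^{-3/2}W(z)|\ge C\ln\Lambda+x\Big)\le Ce^{-x/C}$$

(Csörgő et al., 1987; see also Bashtova and Shashkin, 2020, Corollary 1).

**Proof of Lemma 1.** a) Let $o=D_{\tau(a)}-a\in(0,d_{\max}]$. The demands after period $\tau(a)$ form an independent copy of the demand sequence, whose objects we mark by a prime. The difference $\nu(a+z)-\nu(a)$ equals $0$ for $z<o$ and $1+\nu'(z-o)$ for $z\ge o$. Hence $M(a+z)-M(a)$ is within $C$ of $0$ or of $M'(z-o)$, respectively. Now apply (T3) and Doob's inequality for $W$.

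b) Put $o_i=D_{\tau(iB)}-iB$, and let $\zeta_i$ be the sum of $1-d_t/\mu$ over $\tau((i-1)B)<t\le\tau(iB)$. The first equation in (7) is then an identity.

Condition on the demands up to period $\tau((i-1)B)$. The law of $\zeta_i$ depends only on $o_{i-1}$, its mean is zero by Wald's identity, and $\zeta_i$ is within $C$ of $M'(B-o_{i-1})$. The increment $W(B)-W(B-o_{i-1})$ has bounded variance. So (T3) couples $\zeta_i$ with $G_i=\sigma\mu^{-3/2}W(B)$ in such a way that

$$\mathbb P(|\zeta_i-G_i|>C\ln B+x)\le Ce^{-x/C}.$$

Realize this coupling by drawing $G_i$ from its conditional law given $(o_{i-1},\zeta_i)$, using a fresh uniform random variable. Let $\mathcal F_i$ be generated by the demands up to $\tau(iB)$ and the first $i$ uniform variables. Given $\mathcal F_{i-1}$, the variable $G_i$ has the stated normal law, and $e_i=\zeta_i-G_i$ is centred with sub-exponential norm $O(\ln B)$. This gives the bound on its moment generating function. $\square$

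**Proof of Lemma 2.** Continue the policy after period $T$ by producing $L$ whenever necessary, and let $y$ be its plan. Cumulative production in period $t$ is a point of $y$ not below $D_t$, so $I_t\ge r_y(D_t)$.

Split each lot $x\ge2L$ into $\lfloor x/L\rfloor$ equal lots. This does not increase $r_y$, and afterwards $r_y\le2L$. By Lemma 1 a), $\mathbb E|\nu(Z)-T|=O(\sqrt T)$. We may therefore replace the sum over $t\le T$ by the sum over $0<D_t\le Z$, with error $o(T)$.

Next, divide the lots into consecutive groups of $p=\lceil2/\varepsilon^2\rceil$. If a group of total size $\Lambda$ contains a lot larger than $(1+\varepsilon)L$, replace it by $\lfloor\Lambda/L\rfloor\ge p$ equal lots. Their size is at least $L$, at most $L+L/p$, and at most $\Lambda/p\le U$. In the identity

$$\sum x_j^2=L\Lambda+L\sum(x_j-L)+\sum(x_j-L)^2$$

the middle term does not increase. The last term falls from more than $\varepsilon^2L^2$ to at most $L^2/p\le\varepsilon^2L^2/2$.

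A lot covering $(a,a+x]$ contributes to $\sum_tr_y(D_t)$ the amount

$$\int_a^{a+x}(\nu(z)-\nu(a))\,dz=\frac{x^2}{2\mu}+\int_a^{a+x}(M(z)-M(a))\,dz .$$

Suppose that the group starts in $[kL,(k+1)L)$, and let $O_k$ be the oscillation of $M$ on $[kL,(k+2p+1)L]$. The replacement raises the cost by at most

$$4pL\,O_k-\frac{\varepsilon^2L^2}{4\mu}\le C_\varepsilon O_k^2 ,$$

and the right side has mean at most $C_\varepsilon L$ by Lemma 1 a). Each $k$ belongs to at most one group, and the group containing $Z$ contributes $o(T)$. Summing over $k\le Z/L$ proves a).

The first point of the new plan not below $z$ depends only on the original lots that start at or below $z'=z+2pL$. These have been produced by period $\tau(z')$, so they are determined by the demands up to period $\tau(z')+H$. Since $\tau(z')+H\le\tau(z'+(H+1)d_{\max})$, part b) follows. $\square$

**Proof of Lemma 3.** Put $\delta_j=|y_j-y'_j|$. Let $P_j$ be the half-open interval between $y_j$ and $y_j'$, and let $Q_j=(y_{j-1},y_j]\cap(y'_{j-1},y'_j]$. Intersect these sets with the range of integration. They cover it, because a point that belongs to lots with different numbers in the two plans lies in some $P_j$.

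On $Q_j$ we have $|r_y-r_{y'}|=\delta_j$, and $Q_j$ has length at most $(L_+-\delta_j)_+$.

Suppose that $\delta_j\le L_-$ and, say, $y_j\le y_j'$. A point of $P_j$ then lies in lot $j+1$ of $y$ and in lot $j$ of $y'$. There

$$r_y-r_{y'}=x_{j+1}-\delta_j\in[L_--\delta_j,\ L_+-\delta_j].$$

So $P_j\cup Q_j$ contributes at most $\delta_j(L_+-\delta_j)^2+\delta_j^2(L_+-\delta_j)\le L_+^2\delta_j$.

If $\delta_j>L_-$, we use $|r_y-r_{y'}|\le L_+$ on $P_j$. The contribution is at most $L_+^2\delta_j+L_+(L_+-L_-)\delta_j$. This proves the upper bound.

Under the additional assumptions, the sets $P_j$ are disjoint and have length $\delta_j$. On them $|r_y-r_{y'}|\ge L_--\delta$, which gives the lower bound. $\square$

**Proof of Lemma 4.** Let $0<v<\Delta$ and $0\le v+x\le\Delta$, and abbreviate $f=f(v)$, $f'=f'(v)$. Direct calculation gives $f'^2+1/\Delta=1/(4f^2)$. Hence $(f+f'x)^2-f(v+x)^2=x^2/(4f^2)$, that is,

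$$f+f'x-f(v+x)=\frac{x^2}{4f^2\,\big(f+f'x+f(v+x)\big)} .$$

Moreover $f(v+x)\le f+f'x\le f+|x|/(2f)$ and $f(v+x)^2\ge f^2-|x|$.

For a block $b$ put $f_b=f(v_b)$, and let $J_b$ be $f_b$ minus the average of $f$ over the slopes of its sub-blocks. If $f_b=0$, then $s_b=J_b=0$. Otherwise put $q=s_b/f_b^2$. The coordinates of $\xi_b$ sum to zero and are at most $\sqrt R\,s_b$ in absolute value. Averaging the identity over them gives

$$J_b\ge\frac{f_b\,q^2}{8+4\sqrt R\,q},\qquad\text{and}\qquad J_b\le\frac{f_b\,q^2}{8(1-\delta)}\quad\text{if }\sqrt R\,q\le\delta<1.\tag{9}$$

The first inequality implies $q\le(8J_b/f_b)^{1/2}+4\sqrt R\,J_b/f_b$. Therefore

$$s_b^{1/2}\le f_b^{3/4}(8J_b)^{1/4}+2R^{1/4}(f_bJ_b)^{1/2}.$$

Let $m_k$ be the sum of $w_bf_b$ over level $k$, so that $m(\varphi)=m_0\le\dots\le m_K=f(v(\varphi))$. The sum of $w_bJ_b$ over level $k$ is $a_k=m_k-m_{k-1}$. We have $m_k^{3/4}\le m_{k-1}^{3/4}+a_k^{3/4}$ and $4m_{k-1}^3a_k\le m_k^4-m_{k-1}^4$. By Hölder's inequality, level $k$ contributes at most

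$$\big(2(m_k^4-m_{k-1}^4)\big)^{1/4}+8^{1/4}a_k+2R^{1/4}(m_Ka_k)^{1/2}$$

to $\sum w_bs_b^{1/2}$. A second application of Hölder's inequality, over $k$, proves the first claim.

For the second claim, put $\tilde f_b=v_b^{3/4}$ and define $\tilde J_b$ accordingly. There is an absolute $c>0$ with $1+\frac34x-(1+x)^{3/4}\ge cx^2/(1+|x|)$ for all $x\ge-1$. With $q=s_b/v_b$ this gives $\tilde J_b\ge c\tilde f_bq^2/(1+\sqrt R\,q)$. As before,

$$s_b^{3/4}\le C\big(\tilde f_b^{5/8}\tilde J_b^{3/8}+R^{3/8}\tilde f_b^{1/4}\tilde J_b^{3/4}\big).$$

Concavity gives $\sum w_b\tilde f_b\le Kv(\varphi)^{3/4}$, and telescoping gives $\sum w_b\tilde J_b\le v(\varphi)^{3/4}$. Hölder's inequality bounds $\sum w_bs_b^{3/4}$ by $C(K^{5/8}+R^{3/8}K^{1/4})v(\varphi)^{3/4}$. This suffices because $K\ge R$. $\square$

**Proof of Lemma 5.** Write $g=g(R)$. We use a parameter $\delta\in(0,1/2)$. At the end of each part we choose first $\delta$ small, then $R$ large, then $K$ large. All constants $C$ in this proof are absolute.

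*One block.* Let $\ell$ be a multiple of $R$, and let $\xi\in\mathbb R^R$ have coordinate sum zero. Let $\psi^\xi$ be the path of length $\ell$ whose increments equal $\xi_i$ on the $i$-th of $R$ equal parts. Put

$$Y_\ell(\xi)=\frac1\ell\sum_{j=1}^\ell W_j(\psi^\xi_j),\qquad \rho_\ell(\xi)=\frac{\|\psi^\xi\|_1}{\ell^2},\qquad g_\ell=\mathbb E\max_{|\xi|\le1}Y_\ell(\xi).$$

The increment $Y_\ell(\xi)-Y_\ell(\xi')$ has variance $\rho_\ell(\xi-\xi')\le|\xi-\xi'|$. The process $Y_\ell(s\,\cdot)$ has the law of $\sqrt s\,Y_\ell$, and $g_R=g$.

Let $\Psi$ be the piecewise linear function on $[0,1]$ with slopes $\xi_i$ and zero boundary values. Then $\rho_\ell(\xi)$ is the trapezoidal sum of $|\Psi|$ with mesh $1/\ell$. On the $i$-th piece, $|\Psi|$ is convex and varies by at most $|\xi_i|/R$. Hence

$$\rho_\ell(\xi)\le\rho_R(\xi)\le\rho_\ell(\xi)+R^{-2}\sum_i|\xi_i| .$$

The last term is the increment variance of the process $R^{-1}\sum_iW_i'(\xi_i)$, built from new Brownian motions. On $|\xi|\le1$ this process is at most $1+R^{-1}\sum_i\sup_x(W_i'(x)-x^2)$, which has bounded mean. By (T1),

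$$g-C\le g_\ell\le g.\tag{10}$$

*Part a).* By Brownian scaling we may assume $u=1$. A path is the sum of the linear path with slope $v=v(\varphi)$ and of the paths $\psi^{\xi_b}$, each placed on its block. By the triangle inequality for $\|\cdot\|_1$, the process $\mathcal W$ is dominated by

$$V(\varphi)=W'(v)+\sum_bw_bY_b(\xi_b).$$

Here $W'$ is a Brownian motion, $Y_b$ is a copy of $Y_\ell$ for the length $\ell$ of $b$, and all these processes are independent.

Put $\alpha_0=\delta^2K^{-1/2}$ and $\alpha_j=(1+\delta)^j\alpha_0$. Define

$$Q_b=\sup_{j\ge0}\ (1+\delta)^{-j/8}\Big(\alpha_j^{-1/2}\max_{|\xi|\le\alpha_j}Y_b(\xi)-g\Big)_+ .$$

By (10) and (T2), $\mathbb EQ_b^6\le C\sum_j(1+\delta)^{-3j/4}\le C/\delta$.

Given $\xi$ with $|\xi|=s$, take the least $j$ with $\alpha_j\ge s$. Then $\alpha_j\le\alpha_0+(1+\delta)s$. Using $Qx^{5/8}\le Q^6+x^{3/4}$, we obtain

$$
\begin{aligned}
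Y_b(\xi)&\le g\sqrt{\alpha_j}+\sqrt{\alpha_0}\,Q_b\,(\alpha_j/\alpha_0)^{5/8}\\
&\le(1+\delta)g\sqrt s+2\alpha_0^{-1/4}s^{3/4}+\sqrt{\alpha_0}\,(g+1+Q_b^6).
\end{aligned}
$$

Sum this with the weights $w_b$, whose total is $K$, and apply Lemma 4. Both $f(v)$ and $v^{3/4}$ are at most $1+v$, and $\sup_{v\ge0}(W'(v)-v)$ has finite mean. Thus

$$V(\varphi)\le(1+\delta)2^{1/4}gK^{3/4}F(\varphi)+C\big(gR^{1/4}K^{1/2}+\delta^{-1/2}K^{3/4}\big)(1+v)+\Theta,$$

where $\Theta$ does not depend on $\varphi$ and $\mathbb E\Theta\le(\delta g+C)K^{3/4}$.

Divide by $\gamma(\ln N)^{3/4}=\gamma K^{3/4}(\ln R)^{3/4}$. By (2), our choice of parameters makes the coefficient of $F(\varphi)$ at most $1+\varepsilon/3$. It makes the coefficient of $1+v$ and the mean of the last term at most $\varepsilon/3$ each. Since $F(\varphi)\le1+v$, part a) follows from (T1).

*Part b).* Let $\Xi$ be a $\delta^2$-net of the ball $|\xi|\le1$, contained in the ball, with at most $(3/\delta^2)^R$ points. Every point of the ball is a point of $\Xi$ plus a vector of norm at most $\delta^2$. The triangle inequality for $\rho_\ell$ and (T1) give $g_\ell\le\mathbb E\max_\Xi Y_\ell+\delta g_\ell$. By (10),

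$$\mathbb E\max_\Xi Y_\ell\ge(1-\delta)(g-C).\tag{11}$$

Put $k_0=\lceil2R/\delta^2\rceil$ and $q_k=(2(1-\delta)/k)^{1/2}$, so that $\sqrt R\,q_k\le\delta$ for $k\ge k_0$. Start with the linear path of slope $v$, for which $\mathcal W$ has mean zero. Perform the stages $k=K,K-1,\dots,k_0$. Before stage $k$ the path is linear on each block $b$ of level $k$. On that block add $q_kf(v_b)^2\psi^\xi$, with $\xi\in\Xi$ chosen to maximize the increase of $\mathcal W$.

The slopes change by at most $\delta f(v_b)^2\le\delta\min\{v_b,\Delta-v_b\}$, so the path remains admissible. Let $m_k$ be as in the proof of Lemma 4. The second inequality in (9) gives

$$m_{k-1}\ge\Big(1-\frac1{4k}\Big)m_k\ge\Big(1-\frac1k\Big)^{1/4}m_k .$$

Hence $m_k\ge(k/K)^{1/4}f(v)$, whatever choices are made.

The path before stage $k$ depends on the Brownian motions, so we treat all its possible values at once. Let $p=R^{K-k}$ be the number of blocks of level $k$. There are $(p-1)/(R-1)$ blocks of higher level, and thus at most $(3/\delta^2)^{2p}$ possible paths.

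For a fixed such path $\varphi$, the processes $W_j(\varphi_j+\cdot)-W_j(\varphi_j)$ are independent Brownian motions. The gain in stage $k$ starting from $\varphi$ is therefore

$$\frac{\sqrt{q_k}}p\sum_bf(v_b)Z_b ,$$

where the $Z_b$ are independent copies of $\max_\Xi Y_{R^k}$. Its mean is $\sqrt{q_k}\,m_k\,\mathbb EZ_b$. By (T2) and the concavity of $f^2$, it is sub-Gaussian with variance parameter at most $q_kf(v)^2/p$.

Consequently the largest shortfall below the mean, over all possible paths, has expectation at most $2\sqrt{q_k\ln(3/\delta^2)}\,f(v)$. By (11), the actual gain in stage $k$ has expectation at least

$$\sqrt{q_k}\,f(v)\Big((1-\delta)(g-C)(k/K)^{1/4}-2\sqrt{\ln(3/\delta^2)}\Big).$$

As $K\to\infty$ we have $\sum_k\sqrt{q_k}\,(k/K)^{1/4}\sim(2(1-\delta))^{1/4}K^{3/4}$ and $\sum_k\sqrt{q_k}\le CK^{3/4}$. Part b) now follows from (2). $\square$

**Proof of Lemma 6.** Write $S=S^G+S^e$ according to $\zeta_i=G_i+e_i$. We condition on $\mathcal F_{\min\mathcal J-1}$, so that $y_0$ is fixed.

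Since $B\le\varepsilon L$, the lots of all rounded plans lie in $[(1-\varepsilon)L,(1+2\varepsilon)L]$. The difference $r_{\bar y}-r_{\bar y'}$ is constant on each grid cell. Lemma 3 therefore gives

$$B\sum_{i\in\mathcal J}\big(r_i(\varphi)-r_i(\varphi')\big)^2\le(1+C\varepsilon)L^2\|\bar y-\bar y'\|_1.\tag{12}$$

In case b) we have $|\bar y_j-\bar y'_j|\le2\varepsilon L$ for all $j$, so the reverse inequality holds with $1-C\varepsilon$.

*The Gaussian part.* Put $\omega=\sigma/\sqrt\mu$. The variance of $S^G(\varphi)-S^G(\varphi')$ is $\omega^2/(NL)^2$ times the left side of (12).

Let $\theta_j=\bar y_j-y_j\in[0,B]$. The distances $\|\bar y-\bar y'\|_1$ and $\|\varphi-\varphi'\|_1$ differ by at most $\|\theta-\theta'\|_1$. Define $\mathcal W'(\theta)=N^{-1}\sum_{j=1}^NW'_j(\theta_j)$ with new Brownian motions. Its expected supremum is at most $\sqrt B=o(\Gamma)$.

The process $S^G$ is dominated by $(1+C\varepsilon)\,\omega\,(\mathcal W(\varphi)+\mathcal W'(\theta))$. In case b), $(1-C\varepsilon)\,\omega\,\mathcal W(\varphi)$ is in turn dominated by $S^G(\varphi)+\omega\mathcal W'(\theta)$. We have $\omega\gamma(\ln N)^{3/4}=(1+O(\varepsilon))A$ and $Af(v)\le\Gamma+v/2$. So (T1), Lemma 5 and (5) prove both assertions for $S^G$.

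*The error part.* It remains to show, for either sign, that

$$\mathbb E\sup_{\varphi\in\Phi}\big\{\pm S^e(\varphi)-\varepsilon(8\Gamma+v(\varphi))\big\}\le0.\tag{13}$$

We use a chaining argument. Consider countably many coefficient vectors $a^c$ with $|a_i^c|\le2L$, and numbers $h_c$ with $\sum_ce^{-h_c}\le1$. For $0<\lambda\le1/(2L\beta)$, Lemma 1 b) and Jensen's inequality give

$$\mathbb E\sup_c\Big\{\sum_ia_i^ce_i-\lambda\beta^2\sum_i(a_i^c)^2-\frac{h_c}\lambda\Big\}\le\frac1\lambda\ln\sum_ce^{-h_c}\le0.\tag{14}$$

Write $N=2^J$ and $v=v(\varphi)$. For $0\le j\le J$, the *$j$-code* of $\varphi$ is the non-decreasing integer sequence

$$\big\lfloor\varphi_{k2^j}/(2^ju)\big\rfloor,\qquad k=1,\dots,N/2^j .$$

Let $h_c$ be the length of the code $c$ plus its last entry. Then $h_c\le N2^{-j}(u+v)/u$. Giving each increment $a\ge0$ the weight $2^{-a-1}$ shows that $\sum_c2^{-h_c}\le1$ for each $j$.

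The *$(-1)$-code* consists of the $0$-code together with $\bar y$. In units of $B$, the lots of $\bar y$ exceed $\lfloor L/B\rfloor$ by non-negative integers with sum at most $N(2+v/B)$. The same weighting therefore provides suitable numbers $h_c\le CN(u+v)(1/u+1/B)$.

Each code determines the next one. For every code that occurs, fix a representative in $\Phi$, and let $\pi_j$ represent the $j$-code of $\varphi$. Let $\pi_{J+1}$ be one fixed path of $\Phi$ with the smallest $J$-code. Then

$$\|\pi_j-\pi_{j+1}\|_1\le2^{j+1}N(u+v),\qquad -1\le j\le J .$$

For $j<J$, the two paths have the same $(j+1)$-code. On a stretch of $2^{j+1}$ lots over which this code rises by $a$, they differ by at most $2^{j+1}u(a+1)$, and summing gives the bound. For $j=J$, both paths stay in $[0,N(u+v)]$.

The vector $a^c_i=\pm(r_i(\pi_j)-r_i(\pi_{j+1}))$ depends only on the $j$-code $c$. Rounding adds at most $NB$ to the distance, so (12) gives

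$$\sum_i(a_i^c)^2\le CL^2N\,\frac{u+v}u\Big(\frac{2^ju}B+1\Big).$$

Apply (14) with $1/\lambda=2L\beta\,\big(2^j(2^ju/B+1)\big)^{1/2}$ for $j\ge0$, and with $1/\lambda=2L\beta$ for $j=-1$. The subtracted terms are at most

$$CNL\beta\,\frac{u+v}u\Big(\frac uB+2^{-j}\Big)^{1/2}\qquad\text{and}\qquad CNL\beta\,(u+v)\Big(\frac1u+\frac1B\Big),$$

respectively. The sum over $j$ telescopes, $S^e(\pi_{-1})=S^e(\varphi)$, and $S^e(\pi_{J+1})$ has mean zero. Hence

$$\mathbb E\sup_\varphi\Big\{\pm S^e(\varphi)-C\beta\,\frac{u+v}{\sqrt u}\Big(\frac{\ln N}{\sqrt B}+\frac1{\sqrt u}+\frac{\sqrt u}B\Big)\Big\}\le0 .$$

Now $1\le\sqrt u\le A$, $\beta=O(\ln\ln n)$ and $\ln N/\sqrt B=O((\ln n)^{2/3})$. So $\beta$ times the inner bracket is $o(A)$, and (13) follows from (5). $\square$

**Proof of Theorem 1.** It suffices to prove both bounds with $C\varepsilon$ in place of $\varepsilon$. Terms $o(1)$ and $o(T)$ refer to $T\to\infty$.

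*Upper bound.* We use the policy of Section 5. Lemma 6 b) applies because $Nv^*\le n^{1-\varepsilon/2}A^2\le\varepsilon L$. Suppose first that Step 3 always chooses the minimizing path.

For every path in $\Phi$, the lots satisfy $\tilde x_j\le x_j+B$ and $x_j\le(1+\varepsilon)L$. Therefore

$$B\sum_{i\in\mathcal J}r_i(\varphi)\le\frac12\sum_jx_j(x_j+B)\le\frac{(L+B)\Lambda^*}2+(1+\varepsilon)\frac{NLv^*}2 .$$

By (8), Lemma 6 b), $v^*\le4\Gamma$ and $B\le\varepsilon\Gamma$,

$$\mu\,\mathbb E\min_\varphi\sum_{i\in\mathcal J}r_i(\varphi)\nu_i\ \le\ \frac{L\Lambda^*}2-NL\Big(Af(v^*)-\frac{v^*}2-C\varepsilon\Gamma\Big)\ \le\ \Lambda^*\Big(\frac L2-(1-C\varepsilon)\Gamma\Big).$$

The executed plan is $y+B$, which by (6) costs at most $2B$ more per period. Up to an expected error $o(T)$, the first $T$ periods are covered by $\mu T/\Lambda^*$ sub-problems. This gives the required average.

It remains to account for forecasts that are too short. Put $\kappa=\tau((k+1)\Lambda^*)-\tau(k\Lambda^*)$. Step 3 uses equal increments only if $\kappa>H$, and the additional cost is then at most $2L\kappa$. Since $H\ge nL\ge2\Lambda^*/\mu$, Lemma 1 a) gives

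$$\mathbb E[\kappa;\ \kappa>H]\le\frac4H\,\mathbb E(\kappa-\Lambda^*/\mu)^2\le C .$$

The additional cost is thus at most $CL$ per sub-problem, or $C/N$ per period.

*Lower bound.* Take any policy and the plan $y$ of Lemma 2. Put $r_i=r_{\bar y}(iB)$, and let $V$ be the total excess of the lots that start below $Z$. Every lot of $\bar y$ satisfies $\tilde x(\tilde x-B)\ge\tilde x(L-B)+L(\tilde x-L)$. Hence Lemma 2 a), (6) and (8) give

$$\frac1T\,\mathbb E\sum_{t\le T}I_t\ \ge\ \frac L2+\frac{L\,\mathbb EV}{2Z}+\frac\mu Z\,\mathbb E\sum_{i\le Z/B}r_i\zeta_i-C_\varepsilon B-o(1).\tag{15}$$

Let $N$ be the smallest power of $R$ with $\varepsilon N\ge2(d_{\max}+2)n$. Let $\Lambda$ be the largest multiple of $B$ not exceeding $(1-\varepsilon)NL$. For every multiple $a$ of $B$ in $[\varepsilon NL,Z-\Lambda]$ we define a sub-problem with $\mathcal J=\{i:a<iB\le a+\Lambda\}$. Its set $\Phi$ consists of all admissible paths with increments at most $\varepsilon L$. The starting level and a path $\varphi^a\in\Phi$ are chosen as follows.

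If $H\le L^2$, start at the first point of $y$ not below $a-\varepsilon NL$. Here $H=nL$, so $\varepsilon NL\ge(H+1)d_{\max}+C_\varepsilon L$. By Lemma 2 b), the starting level is $\mathcal F_{a/B}$-measurable.

If $H>L^2$, start at the deterministic level $a-\varepsilon NL$. Here $n=L$, so the distance to the last point of $y$ not above $a$ is at least $L(L+1)$. Bridge this distance by as many equal lots of size at least $L$ as possible. They lie in $[L,L+1]$, and their total excess is less than $L\le N$.

In both cases, follow $y$ until its first point not below $a+\Lambda$. This takes at most $N$ lots in all. Complete the path by minimum lots. Then $r_i(\varphi^a)=r_i$ for all $i\in\mathcal J$.

Let $\hat{\mathbb E}$ denote expectation combined with the average over $a$. Abbreviate $v=v(\varphi^a)$, $F=F(\varphi^a)$ and $S=S(\varphi^a)$. Each lot of $y$ is used in at most $NL/B+1$ of the paths. Each index $i$, apart from a number that does not grow with $T$, belongs to exactly $\Lambda/B$ of the sets $\mathcal J$. Therefore

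$$\hat{\mathbb E}v\le(1+\varepsilon)\frac{L\,\mathbb EV}Z+1+o(1),\qquad -\frac\mu Z\,\mathbb E\sum_{i\le Z/B}r_i\zeta_i=\frac{NL}\Lambda\,\hat{\mathbb E}S+o(1).$$

Insert these relations into (15) and apply Lemma 6 a). Using $NL/\Lambda\le1+C\varepsilon$, $AF\le\Gamma+v/2$ and $C_\varepsilon B\le\varepsilon\Gamma$, we obtain

$$\frac1T\,\mathbb E\sum_{t\le T}I_t\ \ge\ \frac L2-\hat{\mathbb E}\Big[AF-\frac v2+C\varepsilon(\Gamma+v)\Big]-o(1).\tag{16}$$

Finally $F\le f(v)$, and (5) gives

$$Af(v)-\frac v2+C\varepsilon v=(1-4C\varepsilon)\Big(Af(v)-\frac v2\Big)+4C\varepsilon\Big(Af(v)-\frac v4\Big)\le(1+4C\varepsilon)\Gamma .$$

All estimates are uniform over policies, so the lower bound follows. $\square$

**Proof of the Corollary.** Constants may now also depend on the bound for $\Delta/A^2$. Since $\Delta\le\varepsilon L$, the construction of Lemma 2 changes no lot. Moreover $v\le\Delta\le C\Gamma$ and $\Gamma\le A\sqrt\Delta/2$. Comparing (16) with the upper bound of Theorem 1, we obtain for large $T$

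$$\hat{\mathbb E}\Big[\Gamma-Af(v)+\frac v2\Big]+A\,\hat{\mathbb E}\big[f(v)-F\big]\le C\varepsilon A\sqrt\Delta .$$

Because $f\le\sqrt\Delta/2$, we have $f''\le-2\Delta^{-3/2}$. So the first bracket is at least $A\Delta^{-3/2}(v-v^*)^2$. The second bracket is at least $2\Delta^{-3/2}m(\varphi^a)^4$, since $m(\varphi^a)^4=f(v)^4-F^4\le4f(v)^3(f(v)-F)$.

Let $x\in[0,1]$ be a uniformly chosen increment of $\varphi^a$, divided by $\Delta$. The last two estimates give

$$\big|\hat{\mathbb E}x-v^*/\Delta\big|\le C\varepsilon^{1/2},\qquad \hat{\mathbb E}\sqrt{x(1-x)}\le C\varepsilon^{1/4}.$$

Thus the probabilities of $x\ge1-\eta$ and of $x\le\eta$ differ from $v^*/\Delta$ and $1-v^*/\Delta$ by amounts that vanish with $\varepsilon$.

Each $\varphi^a$ consists of the lots of $y$ that start in $(a,a+\Lambda)$ and of at most $C\varepsilon N$ further lots. Away from the ends, each lot starts in $(1+O(\varepsilon))\Lambda/B$ of these intervals. The lots that start below $Z$ and those produced by period $T$ differ by $o(T)$ lots in expectation. Hence, for large $T$, the law of $x$ is within $C\varepsilon$ of $P_T$ in total variation. Since $\varepsilon$ is arbitrary, the claim follows. $\square$
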